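\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\HS}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\Fid}{\mathrm{F}(\rho,\sigma)}
\newcommand{\DBsq}{\mathrm{D}^2_{\mathrm{B}}(\rho,\sigma)}
\newcommand{\Dchi}{\mathrm{D}_{\chi^2}(\rho\,\|\,\sigma)}

\title{A short proof of quantum state certification in fidelity}
\author{Claude}
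\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{quantum state certification}, a tester receives copies of an unknown $d$-dimensional state~$\rho$ and must decide whether it is close to a known state~$\sigma$. B\u{a}descu, O'Donnell, and Wright showed that $O(d/\eps)$ copies suffice to certify fidelity $1-\eps$, with a test that also accepts all states near~$\sigma$ in Bures $\chi^2$-divergence. We give a short proof of their theorem from first principles. We add $1/n$ to the denominators of the $\chi^2$-divergence and estimate the result from two blocks of $n$ copies. The variance analysis then reduces to bounding the norm of one single-copy covariance matrix, and no preprocessing of the states is needed.
\end{abstract}

\section{Introduction}

Suppose a laboratory has built a source that should emit the mixed state $\sigma \in \C^{d\times d}$. What it really emits is some unknown~$\rho$, and the experimenter wants to find out, from as few copies as possible, whether $\rho$ is an acceptable substitute for~$\sigma$. Learning $\rho$ to fidelity $1-\eps$ would settle the matter, but this takes $\Omega(d^2/\eps)$ copies~\cite{HHJ16}. B\u{a}descu, O'Donnell, and Wright~\cite{BOW19} proved that $O(d/\eps)$ copies are enough for certification, matching the lower bound of~\cite{OW15}.

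Their proof has two stages. The first treats states $\sigma$ without small eigenvalues, through a term-by-term analysis of the variance of a $\chi^2$ observable. The second reduces to that case by adding noise, and controls the effect of the noise with several theorems about quantum distances. Can a single elementary argument handle every~$\sigma$?

\subsection{Our results}

We give such an argument for the main theorem of~\cite{BOW19}. The distances below are defined in Section~\ref{sec:distances}. Throughout, ``whp'' means with probability at least $2/3$, which can be amplified by majority vote.

\begin{theorem}[{\cite[Theorem 1.1]{BOW19}}]\label{thm:main}
For each state $\sigma \in \C^{d\times d}$ and each $\eps>0$, there is a test on $O(d/\eps)$ copies of~$\rho$ whose answer, for every~$\rho$, is correct whp. Here the answer ``close'' counts as correct if $\Fid \ge 1-\eps$, and the answer ``far'' counts as correct if $\Dchi > .49\eps$.
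\end{theorem}

We prove it in the following form, stated for the squared Bures distance $\DBsq = 2(1-\Fid)$.

\begin{theorem}\label{thm:bures}
For each state $\sigma \in \C^{d\times d}$ and each $\theta>0$, there is a test on $O(d/\theta)$ copies of~$\rho$ that whp answers ``close'' when $\Dchi \le .99\theta$ and ``far'' when $\DBsq > \theta$.
\end{theorem}

To deduce Theorem~\ref{thm:main}, take $\theta=\eps/2$. The answer ``far'' is incorrect only when $\Dchi \le .49\eps \le .99\theta$, and the answer ``close'' is incorrect only when $\DBsq > 2\eps > \theta$. This choice of $\theta$ also gives the version in~\cite[Section~6.3]{BOW19}, which must reject as soon as $\DBsq > .5\eps$.

The test uses $2n$ copies to estimate the quantity
\[
    \mu = \sum_{i,j=1}^d \frac{|\rho_{ij}-\sigma_{ij}|^2}{\frac12(\beta_i+\beta_j) + \frac1n}, \qquad \text{where } \sigma = \diag(\beta_1,\dots,\beta_d).
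\]
Apart from Chebyshev's inequality, the whole analysis consists of showing that $\mu$ and its unbiased estimate~$\bx$ satisfy
\[
    \DBsq - \frac dn \;\le\; \mu \;\le\; \Dchi
    \qquad\text{and}\qquad
    \sqrt{\E[\bx^2]} \;\le\; \mu + \sqrt{\frac{\mu d}{n}} + \frac{2d}{n}.
\]
These inequalities hold for all $\rho$, $\sigma$, and~$n$, and their proofs use only basic linear algebra.

The other two testing theorems from the introduction of~\cite{BOW19} follow with a few more lines each.

\begin{theorem}[{\cite[Theorem 1.3]{BOW19}}]\label{thm:chi}
Suppose all eigenvalues of $\sigma$ are at least $c\theta/d$, for a constant $c>0$. Then $O(d/\theta)$ copies of~$\rho$ suffice to tell $\Dchi \le .99\theta$ from $\Dchi > \theta$ whp.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.4]{BOW19}}]\label{thm:hs}
When $\rho$ and $\sigma$ are both unknown, $O(1/\eps^2)$ copies of each suffice to tell $\HS{\rho-\sigma} \le .99\eps$ from $\HS{\rho-\sigma} > \eps$ whp.
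\end{theorem}

We have not optimized the constants hidden in the $O(\cdot)$ notation, and we do not claim that our estimators have minimum variance.

\subsection{Outline of the paper}

Section~\ref{sec:prior} compares the proof with earlier work and records a form of Chebyshev's inequality. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:split} bounds the second moment of a general split-sample estimator, and Section~\ref{sec:chi} uses this bound to prove Theorems~\ref{thm:bures} and~\ref{thm:chi}. Section~\ref{sec:hs}, which is not needed for the main theorem, proves Theorem~\ref{thm:hs}.

\section{Prior work on quantum and classical identity testing}\label{sec:prior}

The works in this section are cited for credit and comparison. Our proofs invoke none of their results.

\subsection{Prior work on quantum certification}

\paragraph{The original proof.}
The plan of measuring an unbiased $\chi^2$-type observable and applying Chebyshev's inequality is that of~\cite{BOW19}, and we keep it. Their observable averages a weighted swap over all pairs of copies. Overlapping pairs contribute a trilinear form to its variance. They expand this form around~$\sigma$, simplify it with two contraction identities, and bound the two surviving terms separately. Coinciding pairs need a third estimate. To remove the hypothesis on the eigenvalues of~$\sigma$, they then depolarize both states. This step uses the data processing inequality for $\mathrm{D}_{\chi^2}$, the triangle inequality for the Bures distance, and the comparisons of the Bures distance with the trace distance and with~$\mathrm{D}_{\chi^2}$.

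Here the variance is handled by Lemma~\ref{lem:split} and Proposition~\ref{prop:cov}. Pairs of copies are never classified by their overlap, and no trilinear form has to be bounded. The depolarizing step and its four supporting theorems are replaced by Proposition~\ref{prop:sandwich}, which is proved by completing a square. Our scalar inequality~\eqref{eq:weights} is a variant of one in~\cite[Section~6.2]{BOW19}.

\paragraph{Later work.}
De~Palma, Fanizza, Mowry, and O'Donnell~\cite{DFMO25} extend the results of~\cite{BOW19} to non-identical copies, and they shorten the variance calculations with a quantum Efron--Stein inequality. They retain the original estimators and the two stages: a $\chi^2$ tester whose cost depends on the least eigenvalue of~$\sigma$, followed by a reduction for fidelity. Dasgupta, Warsi, and Chatterjee~\cite{DWC26} study the same $\chi^2$ estimator within a general theory of quantum U-statistics. Another approach groups the eigenvalues of~$\sigma$ into buckets and runs a Hilbert--Schmidt tester on pairs of buckets~\cite{OW25,SST26,WC26}. It yields instance-dependent bounds and accommodates restricted measurements, but loses logarithmic factors.

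Several of our ingredients have quantum precedents. Inner products of independent estimates are used in~\cite{WC26}, and the estimator of $\tr(\rho\sigma)$ in~\cite{BOW19} already acts across two blocks of copies. A Bures-type quadratic form weighted by an operator other than~$\sigma$ appears in recent work on independence testing, where it is compared with fidelity by way of measurements~\cite[Section~7.4]{Ind26}. The operator $M$ in Proposition~\ref{prop:sandwich} is the one used by Fuchs and Caves~\cite{FC95}, and~\eqref{eq:square} is a regularized form of the standard variational bound for quantum Fisher information (cf.~\cite{BC94}).

\subsection{Prior work on classical testing}

Identity tests that are robust in $\chi^2$-divergence were given by Acharya, Daskalakis, and Kamath~\cite{ADK15}; the classical analogue of Theorem~\ref{thm:bures} is in~\cite{DKW18}. Both of our changes to the estimator are familiar in statistics. Statistics that keep only the cross terms between two halves of a sample are studied by Kim and Ramdas~\cite{KR20}. Adding a constant to the denominators of a $\chi^2$-type quantity underlies regularized kernel tests~\cite{BLY17,HSL23}. It is also standard to control a quadratic statistic by the Hilbert--Schmidt norm of a covariance matrix; see, e.g.,~\cite{CQ10}.

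Like these classical tests, ours ends by comparing a statistic with a threshold. The following form of Chebyshev's inequality is convenient. Fix $\kappa = 10^{-7}$ for the rest of the paper.

\begin{lemma}\label{lem:cheb}
Let $\theta>0$, and let $\bx$ be a real random variable with mean $\mu\ge0$ and
\[
    \sqrt{\E[\bx^2]} \le \mu + \kappa(\mu+\theta).
\]
If $\mu \le .99\theta$, then $\bx < .995\theta$ whp. If $\mu \ge .999\theta$, then $\bx > .995\theta$ whp.
\end{lemma}
\begin{proof}
Squaring the hypothesis gives $\Var[\bx] \le 3\kappa(\mu+\theta)^2$. By Chebyshev's inequality, $|\bx-\mu| < .001(\mu+\theta)$ with probability at least~$.7$. On this event, $\bx < .992\theta$ in the first case and $\bx > .997\theta$ in the second.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

\subsection{Distances and divergences}\label{sec:distances}

A \emph{state} is a positive semidefinite matrix of trace~$1$. For any matrix $X$ we write $\HS{X}^2 = \sum_{a,b}|X_{ab}|^2$.

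\begin{definition}
The \emph{fidelity} of states $\rho$ and $\sigma$ is $\Fid = \|\sqrt\rho\sqrt\sigma\|_1 = \tr\sqrt{\sigma^{1/2}\rho\,\sigma^{1/2}}$. Their \emph{squared Bures distance} is $\DBsq = 2-2\Fid$.
\end{definition}

\begin{definition}
Choose a basis in which $\sigma = \diag(\beta_1,\dots,\beta_d)$, and write $\Delta=\rho-\sigma$. The \emph{Bures $\chi^2$-divergence} is
\[
    \Dchi = \sum_{i,j=1}^d \frac{|\Delta_{ij}|^2}{\frac12(\beta_i+\beta_j)},
\]
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.
\end{definition}

\subsection{Quantum probability}

\begin{definition}
For a state $\varrho$ and operators $X,Y$, not necessarily Hermitian, let
\[
    \E_\varrho[X] = \tr(\varrho X), \qquad \Cov_\varrho[X,Y] = \E_\varrho[X^\dagger Y] - \overline{\E_\varrho[X]}\,\E_\varrho[Y].
\]
The \emph{covariance matrix} of a family of operators $(A_a)$ has entries $C_{ab} = \Cov_\varrho[A_a,A_b]$.
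\end{definition}

Measuring an \emph{observable} (a Hermitian operator) $\cO$ on $\varrho$ produces a real random variable $\bx$ with $\E[\bx] = \E_\varrho[\cO]$ and $\E[\bx^2] = \E_\varrho[\cO^2]$.

Covariance is sesquilinear, and it does not change when a multiple of the identity $I$ is added to either argument. Since $\E_\varrho[X^\dagger X]\ge0$ for all~$X$, covariance matrices are positive semidefinite.

Given an operator $A$, let $\widehat A = \frac1n\sum_{t=1}^n A^{(t)}$, where $A^{(t)}$ applies $A$ to the $t$-th of $n$ tensor factors. In a product state, operators on different factors have covariance zero. Therefore
\begin{equation}\label{eq:average}
    \E_{\varrho^{\otimes n}}[\widehat A] = \E_\varrho[A], \qquad \Cov_{\varrho^{\otimes n}}[\widehat A,\widehat B] = \frac1n\Cov_\varrho[A,B].
\end{equation}

\section{Split-sample quantum estimators}\label{sec:split}

A classical way to estimate the squared length of a mean vector is to take the inner product of two independent empirical means. In the quantum case the coordinates need not commute, so in general they cannot be measured together. Their inner product, however, is a single observable.

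\begin{definition}
A finite family of operators $(A_a)$ is \emph{closed under adjoints} if there is a permutation $a\mapsto a'$ of its indices with $A_{a'} = A_a^\dagger$. Its \emph{split-sample observable} on $2n$ copies is
\[
    \cO = \sum_a \widehat A_a \otimes \widehat A_a^{\,\dagger}.
\]
This operator is Hermitian, since the adjoint of term $a$ is term~$a'$.
\end{definition}

\begin{lemma}\label{lem:split}
Let $(A_a)$ be closed under adjoints, with means $m_a$ and covariance matrix $C$ in the state~$\varrho$. Put $\mu = \sum_a|m_a|^2$. Then the outcome $\bx$ of measuring $\cO$ on $\varrho^{\otimes n}\otimes\varrho^{\otimes n}$ satisfies
\[
    \E[\bx] = \mu \qquad\text{and}\qquad \sqrt{\E[\bx^2]} \le \mu + \frac1n\HS{C}.
\]
\end{lemma}
\begin{proof}
Expectations factor across the two blocks, so $\E[\bx] = \sum_a m_a\overline{m_a} = \mu$. By~\eqref{eq:average}, the second moments within one block are
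\[
    K_{ab} := \E_{\varrho^{\otimes n}}[\widehat A_a^{\,\dagger}\widehat A_b] = \overline{m_a}\,m_b + \frac1n C_{ab}.
\]
We have $\cO^2 = \cO^\dagger\cO = \sum_{a,b}\widehat A_a^{\,\dagger}\widehat A_b \otimes \widehat A_{a'}^{\,\dagger}\widehat A_{b'}$. Factoring again and applying Cauchy--Schwarz,
\begin{equation}\label{eq:second}
    \E[\bx^2] = \sum_{a,b}K_{ab}K_{a'b'} \le \HS{K}^2.
\end{equation}
The matrix $(\overline{m_a}\,m_b)$ has Hilbert--Schmidt norm~$\mu$, so $\HS{K} \le \mu+\HS{C}/n$.
\end{proof}

\section{Regularized chi-squared estimation}\label{sec:chi}

\subsection{A regularized chi-squared observable}

The tester knows $\sigma$, so we work in a basis where $\sigma = \diag(\beta_1,\dots,\beta_d)$. Some of the $\beta_i$ may be zero. Recall that $\Delta=\rho-\sigma$.

\begin{definition}\label{def:reg}
Given $n\ge1$, define
\[
    w_{ij} = \frac{\beta_i+\beta_j}{2}+\frac1n, \qquad
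    \mu = \sum_{i,j=1}^d\frac{|\Delta_{ij}|^2}{w_{ij}}, \qquad
    A_{ij} = \frac{\ketbra{j}{i}-\sigma_{ij}I}{\sqrt{w_{ij}}}.
\]
The \emph{regularized $\chi^2$ observable} is the split-sample observable of the family $(A_{ij})$.
\end{definition}

This observable depends only on $\sigma$ and~$n$. Since $A_{ij}^\dagger = A_{ji}$ and $\E_\rho[A_{ij}] = \Delta_{ij}/\sqrt{w_{ij}}$, Lemma~\ref{lem:split} applies to it, and its mean is the $\mu$ just defined. We first check that $\mu$ separates the two cases of Theorem~\ref{thm:bures}.

\begin{proposition}\label{prop:sandwich}
$\DBsq - d/n \le \mu \le \Dchi$.
\end{proposition}
\begin{proof}
The upper bound holds term by term. For the lower bound, let $H$ be any Hermitian matrix. Expanding $\sum_{i,j}|\Delta_{ij}-w_{ij}H_{ij}|^2/w_{ij}\ge0$ gives
\begin{equation}\label{eq:square}
    \mu \ge 2\tr(\Delta H) - \sum_{i,j}w_{ij}|H_{ij}|^2 = 2\tr(\Delta H) - \tr(\sigma H^2) - \frac1n\tr(H^2).
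\end{equation}
Both $\mu$ and $\DBsq$ are continuous in $\beta$, so we may assume that $\sigma$ is invertible. The positive semidefinite matrix $M = \sigma^{-1/2}(\sigma^{1/2}\rho\,\sigma^{1/2})^{1/2}\sigma^{-1/2}$ satisfies $M\sigma M=\rho$ and $\tr(\sigma M)=\Fid$. Take $H=(M-I)(M+I)^{-1}$, which commutes with~$M$. Then
\[
    \tr(\Delta H) = \tr\bigl(\sigma(M^2-I)H\bigr) = \tr\bigl(\sigma(M-I)^2\bigr) = 1-2\Fid+1 = \DBsq.
\]
For $x\ge0$, the number $|x-1|/(x+1)$ is at most $|x-1|$ and at most~$1$. Thus $H^2\preceq(M-I)^2$ and $H^2\preceq I$, which give $\tr(\sigma H^2)\le\DBsq$ and $\tr(H^2)\le d$. Substituting into~\eqref{eq:square} completes the proof.
\end{proof}

\subsection{Analyzing the covariance matrix}

\begin{proposition}\label{prop:cov}
The covariance matrix $C$ of $(A_{ij})$ in the state $\rho$ satisfies $\HS{C}\le 2d+\sqrt{dn\mu}$.
\end{proposition}
\begin{proof}
Dropping multiples of $I$, we see that $C$ is also the covariance matrix of the operators $B_{ij}=\ketbra{j}{i}/\sqrt{w_{ij}}$. Their matrix of second moments is
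\[
    G_{ij,kl} = \E_\rho[B_{ij}^\dagger B_{kl}] =
    \begin{cases} \rho_{ki}/\sqrt{w_{ij}w_{kj}} & \text{if } j=l,\\ 0 & \text{otherwise.}\end{cases}
\]
The matrix $G-C$ is the outer product of a vector of means with itself. So both $C$ and $G-C$ are positive semidefinite, whence $\tr(C(G-C))\ge0$ and $\HS{C}\le\HS{G}$. Writing $\rho=\sigma+\Delta$ in the formula for $G$ and using the triangle inequality, we get
\[
    \HS{C} \le \HS{G} \le \Biggl(\sum_{i,j}\frac{\beta_i^2}{w_{ij}^2}\Biggr)^{1/2} + \Biggl(\sum_{i,j,k}\frac{|\Delta_{ki}|^2}{w_{ij}w_{kj}}\Biggr)^{1/2}.
\]
The first sum is at most $4d^2$, because $w_{ij}\ge\beta_i/2$. The second is at most $dn\mu$, because for each of the $d$ values of~$j$,
\begin{equation}\label{eq:weights}
    w_{ij}w_{kj} \ge \Bigl(\frac{\beta_i}{2}+\frac1n\Bigr)\Bigl(\frac{\beta_k}{2}+\frac1n\Bigr) \ge \frac{w_{ki}}{n}.
\end{equation}
This proves the claim.
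\end{proof}

\subsection{Consequences for testing}

\begin{proof}[Proof of Theorem~\ref{thm:bures}]
Let $n=\lceil d/(\kappa^2\theta)\rceil$. Measure the regularized $\chi^2$ observable on $2n$ copies of~$\rho$. Answer ``close'' if the outcome $\bx$ is less than $.995\theta$, and ``far'' otherwise.

By Lemma~\ref{lem:split}, Proposition~\ref{prop:cov}, and $d/n\le\kappa^2\theta$, the outcome has mean $\mu$ and
\[
    \sqrt{\E[\bx^2]}-\mu \le \frac{2d}{n}+\sqrt{\frac{\mu d}{n}} \le 2\kappa^2\theta+\kappa\sqrt{\mu\theta} \le \kappa(\mu+\theta).
\]
The last step uses $2\kappa\le\frac12$ and $\sqrt{\mu\theta}\le\frac12(\mu+\theta)$. By Proposition~\ref{prop:sandwich}, if $\Dchi\le.99\theta$ then $\mu\le.99\theta$, and if $\DBsq>\theta$ then $\mu>\theta-d/n\ge.999\theta$. In both cases, Lemma~\ref{lem:cheb} shows that the test gives the required answer whp.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. When $\sigma$ has no small eigenvalues, the regularization barely changes the divergence, and the same test gives more.

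\begin{proof}[Proof of Theorem~\ref{thm:chi}]
Use the test above, increasing $n$ if necessary so that $n\ge1000d/(c\theta)$. The hypothesis of Lemma~\ref{lem:cheb} still holds, and the ``close'' case is unchanged. Now $1/n\le.001\beta_i$ for every~$i$, so $w_{ij}\le1.001\cdot\frac12(\beta_i+\beta_j)$. Hence $\Dchi>\theta$ implies $\mu>\theta/1.001>.999\theta$.
\end{proof}

\section{Hilbert--Schmidt estimation for two unknown states}\label{sec:hs}

To obtain a bound that does not depend on~$d$, we use the identity in~\eqref{eq:second} and omit the Cauchy--Schwarz step.

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
Let $(P_a)$ be an orthonormal basis of the $d\times d$ Hermitian matrices, so that $\sum_aP_a\otimes P_a$ is the swap operator. Take $\varrho=\rho\otimes\sigma$, and measure the split-sample observable of the Hermitian operators $A_a=P_a\otimes I-I\otimes P_a$. Their means $m_a=\tr(\Delta P_a)$ are real, and the outcome $\bx$ has mean $\mu=\HS{\Delta}^2$.

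Here $a'=a$ and $K_{ab}=(1-\frac1n)m_am_b+\frac1n\E_\varrho[A_aA_b]$. Expanding $\E[\bx^2]=\sum_{a,b}K_{ab}^2$ gives
\[
    \E[\bx^2] \le \mu^2+\frac2n\E_\varrho[L^2]+\frac1{n^2}\E_{\varrho\otimes\varrho}[Z^2],
    \qquad\text{where } L=\sum_am_aA_a,\quad Z=\sum_aA_a\otimes A_a.
\]
The operator $L=\Delta\otimes I-I\otimes\Delta$ has operator norm at most $2\sqrt\mu$. The operator $Z$ is a signed sum of four swaps, so it has operator norm at most~$4$. Therefore $\E[\bx^2]\le(\mu+4/n)^2$. The theorem follows from Lemma~\ref{lem:cheb} with $\theta=\eps^2$ and $n=\lceil4/(\kappa\theta)\rceil$.
\end{proof}

\end{document}
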